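# Near-optimal bin covering by two simple algorithms

Claude

*Autonomous unpublished manuscript*

### Abstract

We give two bin covering algorithms that use no linear programming solver, no knapsack subroutine and no enumeration of bin patterns. The $n$ item sizes and the capacity $C$ are integers. The first algorithm is a local search that moves one item at a time. With an integer parameter $p\ge2$, each of its local optima yields at least $(1-1/p)\,OPT-p\ln C$ filled bins, and a similar statement holds for bin packing. The second has asymptotic performance ratio 1 with no restriction on $C$. It needs $O(n\log n)$ arithmetic operations plus time polynomial in $\log(nC)$. Like the heuristics of Csirik, Frenk, Labbé and Zhang, it fills one bin at a time from the ends of sorted sublists. We show that the best ratio attainable in this way with $k$ sublists lies between $1-O((\log k)/k)$ and $1-\Omega(1/k)$. If the sublists are given by finitely many fixed size classes, the ratio is at most $71/72$.

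## 1 Introduction

An instance of *bin covering* consists of a capacity $C$ and a list
$$L=(a_1,a_2,\dots,a_n)$$
of items. Throughout, $C\ge2$ and the item sizes $s(a)$ are integers written in binary, with $1\le s(a)\le C$. Rational data are brought to this form by scaling. The *level* of a bin is the total size of its items, and the bin is *filled* if its level is at least $C$. The aim is to fill as many bins as possible.

We write $OPT(L)$, or just $OPT$, for the optimum and $A(L)$ for the number of bins filled by an algorithm $A$. The *performance ratio* of $A$ is
$$R_A=\liminf_{z\to\infty}\ \inf\{A(L)/z : OPT(L)=z\},$$
where the infimum ranges over all capacities.

Csirik, Frenk, Labbé and Zhang [2] obtained the ratios $2/3$ and $3/4$ by remarkably plain means. They sort the list, keep it whole or cut it into three sublists, and fill one bin after another from the ends of the sublists. They asked for a heuristic with a ratio above $3/4$. The approximation schemes of [3, 8] answered this question in its literal sense, so ratios close to 1 are not in themselves new. However, these schemes solve a linear program over bin patterns, whereas the subject of [2] is simplicity. This leaves two questions. Can an elementary rule come close to the optimum? And how far can the method of sorted sublists be pushed? Our answers are as follows.

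- Regard each item as an interval that can slide along a segment of length $C$, and move one interval at a time so as to decrease an exponential potential with parameter $p$. Every local optimum yields at least $(1-1/p)\,OPT-p\ln C$ filled bins, and $\lceil n\ln n\rceil$ moves suffice to come within one bin of this bound (Theorem 5). For a suitable $p$ the loss is $O(\sqrt{OPT\ln C})$, which is $o(OPT)$ whenever $\ln C=o(OPT)$. The same rule works for bin packing (Theorem 6).

- A second algorithm removes $C$ from the guarantee. For every power of two $p\ge2$ it fills at least $(1-7/p)\,OPT-O(p\log p)$ bins. With slowly growing $p$ it has performance ratio 1, and it needs $O(n\log n)$ arithmetic operations plus time polynomial in $\log(nC)$ (Theorem 10).

- The second algorithm fills its bins one at a time from the ends of sorted sublists. With $k$ sublists it loses an asymptotic fraction $O((\log k)/k)$ of the optimum. Every algorithm of this kind loses a fraction $\Omega(1/k)$ in the worst case, whatever its running time (Theorem 11). If the cuts are made at fixed sizes, as in [2], no finite number of sublists gives a ratio above $71/72$ (Theorem 12).

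## 2 Preliminary results

The first heuristics for the problem are due to Assmann *et al.* [1]. **Dual Next Fit** fills the bins one by one with the items in the given order and has ratio $1/2$. Two more elaborate algorithms in [1] reach $2/3$ and $3/4$. The latter is built on the **Lowest Fit** rule, which we also use.

Csirik, Johnson and Kenyon [3] gave an asymptotic approximation scheme. Jansen and Solis-Oba [8] gave a fully polynomial one, which fills $(1-\varepsilon)OPT-O(\varepsilon^{-3})$ bins. Both rest on the pattern linear program, as does the recent scheme of Zhang and Zhao [15] for bins with individual capacities and profits. The usual combinatorial solvers for such programs call a knapsack algorithm in every iteration (cf. [8, 10, 11]). Simple rules guided by a potential function of the bin levels are known for on-line packing and covering [3, 4, 7]. Their near-optimality concerns random items and involves error terms that grow polynomially with $C$.

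Our tools are known ones. The view of items as intervals underlies the time-indexed and arc-flow formulations [12, 13]. Exponential weights are standard in fractional packing and covering [6, 10, 14]. We apply them to the positions inside a bin instead of the items, and this makes the knapsack subroutine unnecessary. The second algorithm also borrows the grouping of items by rank from [5, 9], and from [3] the idea of reserving medium items to finish the bins.

Let $S=\sum_{a\in L}s(a)/C$.

**Lemma 1** $OPT\le S<2\,OPT+1$.

**Proof.** The first inequality is clear. Dual Next Fit fills at most $OPT$ bins, each to a level below $2C$, and leaves a total size below $C$. □

We call the numbers $1,\dots,C$ *cells*. A *window* of length $\ell$ and *offset* $o$ is a set of cells $\{o+1,\dots,o+\ell\}$. An *arrangement* gives each item $a$ a window of length $s(a)$, and the windows may overlap. Let $D(c)$ be the number of items whose windows contain the cell $c$. The *depth* of the arrangement is $\min_cD(c)$ and its *height* is $\max_cD(c)$.

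Given an arrangement and $z\ge1$ empty bins, Lowest Fit takes the items in order of nondecreasing offset and puts each into a bin of least level.

**Lemma 2** *If $z$ is the depth of the arrangement, Lowest Fit fills all $z$ bins. If $z$ is the height, no level exceeds $C$.*

**Proof.** Let $z$ be the depth. We claim that the least level is at least $o$ whenever an item of offset $o$ is about to be packed. We include the end of the process in this claim, with $o=C$.

Consider the first violation, and let $m<o$ be the least level at that moment. The cell $m+1$ lies in at least $z$ windows. Their offsets are at most $m$, so their items are already packed. Each of these items was put on a level no lower than its offset, and therefore raised its bin above $m$. The least level never decreases, so no item has yet been added to a bin of level above $m$. Hence these items lie in different bins, and all $z$ levels exceed $m$. This is a contradiction.

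Now let $z$ be the height. We claim that every item is put on a level no higher than its offset, which implies the assertion. At the first violation, by an item of offset $o$, all levels exceed $o$. The top item $a$ of any bin has an offset $o'\le o$, and $o'+s(a)$ is at least the level of that bin. So the cell $o+1$ lies in the windows of the $z$ top items and in that of the current item, a contradiction. □

Suppose that the cells have nonnegative weights $w(c)$ with total $W$. The weight $w(I)$ of a window $I$ is the sum over its cells. For an integer $\ell\ge0$, let $f(\ell)$ be the largest weight of a window of length $\min(\ell,C)$.

**Lemma 3** *The function $f$ is nondecreasing and subadditive, and $f(\ell)=W$ for $\ell\ge C$. Consequently*
$$\sum_{a\in L}f(s(a))\ge OPT\cdot W. \tag{1}$$

**Proof.** Any window can be extended to any greater length up to $C$, and a window of length at most $\ell+\ell'$ splits into windows of lengths at most $\ell$ and $\ell'$. This gives the stated properties. They show that the items of each filled bin contribute at least $W$ to the sum. □

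The cells are never listed individually. Our weights are constant on each of some number $m$ of runs of consecutive cells. For a fixed length, the weight of a window is then a piecewise linear function of its offset, with breaks only where an end of the window meets an end of a run. One sweep therefore finds a heaviest or a lightest window in $O(m)$ arithmetic operations.

## 3 Two new simple algorithms

Fix an integer $p\ge2$ and put $\rho=1-1/p$. In an arrangement, give the cell $c$ the weight
$$w(c)=\rho^{D(c)}.$$
To *slide* an item means to lift it, recompute the weights without it, and put it down on a heaviest window of its length. Among all moves of that item, this one minimizes the total weight $W$. In particular it never increases $W$. An arrangement is *stable* if no slide decreases $W$.

The algorithm **Slide** ($SL_p$) is the following.

1. Start from any arrangement.
2. Repeat $\lceil n\ln n\rceil$ times: slide an item for which the decrease of $W$ is largest.
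3. Apply Lowest Fit, with as many bins as the depth of the arrangement.

In the *randomized version*, step 2 slides an item chosen uniformly at random. There are at most $2n+1$ runs, so a slide takes $O(n)$ arithmetic operations, on numbers of $O(n\log p+\log C)$ bits. The two versions need $O(n^3\log n)$ and $O(n^2\log n)$ operations, respectively.

For the analysis define $\Psi\ge0$ by $W=C\rho^{\Psi}$. We use the elementary bounds
$$\frac1p\le\ln\frac1\rho\le\frac1{p-1}. \tag{2}$$

**Lemma 4** *Every arrangement has depth at least $\Psi-p\ln C$. Moreover, if $\Delta_a\ge0$ denotes the increase of $\Psi$ that sliding $a$ would cause, then*
$$\sum_{a\in L}\Delta_a\ge\rho\cdot OPT-\Psi. \tag{3}$$

**Proof.** For each cell, $\rho^{D(c)}\le W=C\rho^\Psi$. Taking logarithms and using (2) gives the first assertion.

Let $I_a$ be the window of $a$, and put $\bar D=\sum_cw(c)D(c)/W$. By Jensen's inequality,
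$$\rho^{-\bar D}\le\sum_c\frac{w(c)}W\rho^{-D(c)}=\frac CW=\rho^{-\Psi}.$$
Thus $\bar D\le\Psi$, and so
$$\sum_{a\in L}w(I_a)=\sum_cw(c)D(c)\le\Psi W. \tag{4}$$

Lifting $a$ adds $w(I_a)/(p-1)$ to the total weight and lowers the weight of no cell. Putting $a$ down on a heaviest window then removes at least $f(s(a))/p$, where $f$ refers to the weights before the lifting. Let $\delta_a\ge0$ be the net decrease of $W$. By (1) and (4),
$$\sum_{a\in L}\delta_a\ge\frac{OPT\cdot W}p-\frac{\Psi W}{p-1}=\frac W{p-1}\,(\rho\cdot OPT-\Psi).$$
Finally, (2) gives
$$\Delta_a=\frac{-\ln(1-\delta_a/W)}{\ln(1/\rho)}\ge\frac{(p-1)\delta_a}W,$$
and (3) follows. □

**Theorem 5** *Every stable arrangement has depth at least $(1-1/p)\,OPT-p\ln C$. For all lists $L$,*
$$SL_p(L)\ge\Big(1-\frac1p\Big)OPT(L)-p\ln C-1,$$
*and the randomized version satisfies this bound in expectation. For $p=1+\lceil\sqrt{S/\ln C}\,\rceil$ we have $OPT-SL_p(L)=O(\sqrt{OPT\ln C})$.*

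**Proof.** In a stable arrangement all $\Delta_a$ vanish. Then $\Psi\ge\rho\cdot OPT$ by (3), and Lemma 4 gives the depth bound.

In general let $G=\max(0,\rho\cdot OPT-\Psi)$. Initially $G\le n$. Sliding $a$ decreases $G$ by $\min(G,\Delta_a)$, and (3) implies $\sum_a\min(G,\Delta_a)\ge G$. So the best slide multiplies $G$ by at most $1-1/n$, and a random slide does the same in expectation. After step 2 we have $G\le1$, or $\mathbb E\,G\le1$ in the randomized version. Lemmas 4 and 2 now give the second assertion.

The last assertion follows from Lemma 1 if $\ln C\le OPT$. Otherwise it is trivial, since the loss is at most $OPT$. □

For instance, $p=5$ already gives $\frac45\,OPT-5\ln C-1$ bins.

The method carries over to classical bin packing. Let $OPT^*$ be the least number of bins of capacity $C$ into which $L$ can be packed. Use the weights $w(c)=(1+1/p)^{D(c)}$, slide items to *lightest* windows, and give Lowest Fit as many bins as the height of the arrangement.

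**Theorem 6** *With these changes, every stable arrangement yields a packing into at most*
$$(1+1/p)\,OPT^*+(p+1)\ln C$$
*bins. From any start, $\lceil2n\ln n\rceil$ best slides yield this bound increased by one.*

**Proof.** Put $\gamma=1+1/p$ and define $\Psi\le n$ by $W=C\gamma^\Psi$. We have $1/(p+1)\le\ln\gamma\le1/p$. As in Lemma 4, the height is at most $\Psi+(p+1)\ln C$, and Jensen's inequality now gives $\sum_aw(I_a)\ge\Psi W$. Laying the items of each bin of an optimal packing side by side gives windows $I_a^*$ with $\sum_aw(I_a^*)\le OPT^*\cdot W$.

Lifting $a$ removes the weight $w(I_a)/(p+1)$, and putting it down adds at most $w(I_a^*)/p$. The net decreases $\delta_a\ge0$ therefore have a sum of at least $W(\Psi-\gamma\,OPT^*)/(p+1)$. Sliding $a$ lowers $\Psi$ by at least $p\delta_a/W$. Hence $G=\max(0,\Psi-\gamma\,OPT^*)$ vanishes in a stable arrangement, and a best slide always multiplies it by at most $1-1/(2n)$. Lemma 2 completes the proof. □

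We return to covering. The dependence on $C$ in the bound for stable arrangements is real.

**Lemma 7** *Let $p\ge2$ and $t\ge1$ be integers, and let $C\ge\rho^{-3t}$ be a multiple of 3. Some list with capacity $C$ and $OPT\ge6t$ has a stable arrangement of depth at most $5t+p\ln3$.*

**Proof.** Take $6t$ long items of size $C-1$ and $6t$ short items of size $C/3$. Pairing them shows $OPT\ge6t$. Placing $3t$ long items at each end and $2t$ short items on each third of the cells gives
$$W\le2\rho^{5t}+C\rho^{8t}\le3C\rho^{8t}.$$

An arrangement of minimum total weight is stable. Let $z$ be its depth. Each item covers at most one of the cells $1$ and $C$, so at least $2z-6t$ short items cover one of these cells. Such items miss the middle third, where therefore $D(c)\le18t-2z$. It follows that $(C/3)\rho^{18t-2z}\le3C\rho^{8t}$, and (2) gives the assertion. □

Our second algorithm avoids this dependence. It chooses windows many times for a few representative sizes, and then distributes the items over the chosen windows. A large $C$ now costs more repetitions but no bins.

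Let $p=2^h$ with $h\ge1$, and put
$$q=\lceil S/p\rceil,\qquad d=p(h+1),\qquad u_j=2^{\lfloor(j-1)/p\rfloor}\quad(1\le j\le d).$$
Thus $u_j\le p$, with equality for the last $p$ indices. Multiply the capacity and all sizes by $p^2q$, and let $C'=p^2qC$ be the new capacity. From now on in this section there are $C'$ cells. Put $K=p^2\lceil\log_2C'\rceil$.

The algorithm **Sublist Fit** ($SF_p$) is the following.

1. *Cut.* Sort the items into nonincreasing order. If $n<p^2q$, imagine the list extended by items of size zero. Cut off sublists $L_1,\dots,L_{ph}$, where $L_j$ has $qu_j$ items, and then a sublist $F$ of $pq$ *finishing items*. This accounts for $p^2q$ items. The rest form the *tail* $T$, of total size $s(T)$. For $j\le ph$, let $b_j$ be the smallest size in $L_j$. For $ph<j\le d$, let $b_j=\tau:=s(T)/(p^2q)$.

2. *Choose windows.* Give every cell the weight 1 and perform $K$ rounds. In each round, for $j=1,\dots,d$, record a heaviest window of length $b_j$ and multiply the weights of its cells by $1-u_j/p^2$.

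3. *Plan.* Form a list $L'$ with $qu_j$ items of *type* $j$ and size $b_j$, for each $j$ with $b_j>0$. Number the $K$ windows recorded for $j$ in order of offset, and give the $i$-th item of type $j$ the window with number $\lceil iK/(qu_j)\rceil$. Apply Lowest Fit to this arrangement, with as many bins as its depth. Call the resulting bins *plans*.

4. *Fill.* For each plan in turn, open a bin. For every $j\le ph$, put into it as many items from the front of $L_j$ as the plan has items of type $j$. If the bin is not yet filled, add items from the end of $T$ as long as the level stays below $C'$, and then add the first unused item of $F$.

By the scaling, all $b_j$ are integers. Also $\tau\le C'/p$, so all the required windows exist. The items of $L'$ with types $j>ph$ have the same total size as $T$.

We first need a substitute for (1).

**Lemma 8** *For any nonnegative weights on the cells,*
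$$q\sum_{j=1}^du_jf(b_j)\ge\rho\,(OPT-q)\,W.$$

**Proof.** We may assume $OPT>q$. Let $B$ be a filled bin of an optimal solution, and let $\sigma_B$ be the total size of its tail items. By Lemma 3,
$$W\le\sum_{a\in B\setminus T}f(s(a))+f(\sigma_B). \tag{5}$$
If $\tau>0$, then $f(\sigma_B)\le(\sigma_B/\tau+1)f(\tau)$ by monotonicity and subadditivity. Since $OPT\le pq$, we obtain
$$\sum_Bf(\sigma_B)\le(p^2q+pq)f(\tau)=\Big(1+\frac1p\Big)\,q\sum_{j>ph}u_jf(b_j). \tag{6}$$
For $\tau=0$ both sides of (6) vanish.

Write $L_{ph+1}=F$, and note that this sublist has $qu_{ph+1}$ items. For $j\le ph$, every item of $L_{j+1}$ has size at most $b_j$. Hence
$$\sum_{a\notin T}f(s(a))\le qW+q\sum_{j=1}^{ph}u_{j+1}f(b_j).$$
We have $u_{j+1}=u_j$ unless $p$ divides $j$, in which case $u_{j+1}=2u_j$. The extra term $u_jf(b_j)$ is then the smallest of the $p$ terms $u_if(b_i)$ with $j-p<i\le j$. Therefore
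$$\sum_{a\notin T}f(s(a))\le qW+\Big(1+\frac1p\Big)\,q\sum_{j=1}^{ph}u_jf(b_j). \tag{7}$$
Sum (5) over the filled bins, insert (6) and (7), and use $1/(1+1/p)\ge\rho$. □

**Lemma 9** *The arrangement in step 3 has depth at least $(1-3/p)\,OPT-2q-d$.*

**Proof.** Again assume $OPT>q$, and put
$$x=\frac{\rho\,(OPT-q)}{p^2q}\le\frac1p.$$
Consider one round of step 2, and let $W$ and $f$ refer to the weights at its end. Weights only decrease, so the window recorded for $j$ had weight at least $f(b_j)$ when it was chosen. By Lemma 8, the round removes a total weight of at least
$$\sum_{j=1}^d\frac{u_j}{p^2}f(b_j)\ge xW.$$
Each round thus divides the total weight by at least $1+x$. The final total is at most $C'(1+x)^{-K}$.

Fix a cell $c$. Let $y_j$ be the number of rounds in which the window recorded for $j$ contains $c$, and let $Y=\sum_ju_jy_j$. Since $\ln(1-t)\ge-t/\rho$ for $0\le t\le1/p$, the final weight of $c$ is at least $\exp(-Y/(\rho p^2))$. Comparing this with the final total, and using $\ln(1+x)\ge\rho x$, gives
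$$\frac Y{\rho p^2}\ge K\ln(1+x)-\ln C'\ge K\Big(\rho x-\frac1{p^2}\Big).$$
It follows that
$$\frac{qY}K\ge\rho^3(OPT-q)-\rho q\ge\Big(1-\frac3p\Big)OPT-2q. \tag{8}$$

The windows recorded for $j$ have equal length, so those containing $c$ have consecutive numbers, say $\alpha+1,\dots,\alpha+y_j$. The $i$-th item of type $j$ receives one of them exactly when $\alpha<iK/(qu_j)\le\alpha+y_j$. This holds for at least $qu_jy_j/K-1$ values of $i$. Omitted types have $y_j=0$. Summing over $j$ gives $D(c)\ge qY/K-d$, and (8) completes the proof. □

**Theorem 10** *For every power of two $p\ge2$ and every list $L$, with any capacity,*
$$SF_p(L)\ge\Big(1-\frac7p\Big)OPT(L)-p(\log_2p+1)-3. \tag{9}$$
*The algorithm needs $O(n\log n)$ arithmetic operations on numbers of $O(\log(pnC))$ bits, plus time polynomial in $p$ and $\log(nC)$. If $p$ is the least power of two with $p\ge\max(2,\log_2S)$, then the performance ratio is 1 and the additional time is polynomial in $\log(nC)$.*

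**Proof.** We show that step 4 fills one bin for each plan. The plans contain at most $|L_j|$ items of type $j\le ph$ altogether, so the required items of $L_j$ are available. Each has size at least $b_j$. By Lemma 2, the amount still missing in the bin of a plan $P$ is at most $\sigma_P$, the total size of the items of $P$ with types $j>ph$. Moreover $\sum_P\sigma_P\le s(T)$.

Suppose that the missing amount is positive. Then $T$ is nonempty, so $F$ consists of $pq$ genuine items. There are at most $S\le pq$ plans, because the total size of $L'$ does not exceed that of $L$. So a finishing item is available. Every bin that needs the tail takes from it strictly less than the $\sigma_P$ of its plan, so $T$ is never exhausted. The adding of tail items therefore stops because the next one would fill the bin. The finishing item is at least as large, and it fills the bin.

Lemma 1 gives $2q<4\,OPT/p+3$, so (9) follows from Lemma 9.

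Step 2 chooses $Kd$ windows, and the weights never have more than $2Kd+1$ runs. It takes $O(K^2d^2)$ operations on numbers of $O(Kd\log p)$ bits, which is polynomial in $p$ and $\log(nC)$. The list $L'$ has at most $2n$ items. Indeed, a type $j\le ph$ is present only if $L_j$ consists of genuine items, and the $p^2q$ items of the other types are present only if $n>p^2q$. Apart from ordering the recorded windows, the remaining work is therefore done by sorting and a heap in $O(n\log n+d)$ operations.

For the stated choice of $p$, Lemma 1 gives $p=\Theta(\log OPT)$ as $OPT\to\infty$. The loss in (9) is then $o(OPT)$, uniformly in $C$. □

In terms of $\varepsilon=7/p$, the additive term in (9) is $O(\varepsilon^{-1}\log\varepsilon^{-1})$. Taking $p$ of order $\sqrt{S/\log S}$ gives a loss of $O(\sqrt{OPT\log OPT})$ in polynomial time.

## 4 The limits of sorted sublists

A *$k$-sublist packing* is one obtained as follows. The sorted list is cut into at most $k$ sublists of consecutive items. The bins are treated one after another, and an earlier bin is never reopened. Every packed item is, at the moment of packing, the first or the last remaining item of its sublist. The cuts and the ends may be chosen with full knowledge of $L$ and unlimited computation.

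The two heuristics of [2] produce such packings with $k=1$ and $k=3$, and $SF_p$ does so with $k=p\log_2p+2$. Let $R_k$ be the performance ratio of the algorithm that always returns a best $k$-sublist packing.

**Theorem 11** *For every $k\ge2$,*
$$1-\frac{28\log_2k}k\le R_k\le1-\frac1{14400\,k}.$$
*For lists whose sizes are all at least $C/4$, the upper bound remains valid and the lower bound can be replaced by $1-42/k$.*

**Proof.** For the general lower bound we may assume $k\ge4$. Let $p$ be the largest power of two with $p\log_2p+2\le k$. Then $2p\le k$ and $2p\log_2(2p)>k-2\ge k/2$. Hence $p>k/(4\log_2k)$, and Theorem 10 applies.

For sizes at least $C/4$ we may assume $k\ge24$. Let $p\ge8$ be the largest power of two with $3p\le k$. Since $n\le4S\le4pq$, all items lie in the first $3p$ sublists of $SF_p$, which have room for $7pq$ items. As $p>k/6$, the bound $1-42/k$ follows.

For the upper bound we normalize the capacity to 1 and use rational sizes. Let $m\ge1$ be an integer, and let $\delta$ be rational with $0<\delta\le1/(1000k^2)$. Each item has an integer *label* $\ell$, an integer *correction* $e$, and the size
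$$\tfrac13+\delta\ell+\delta^2e.$$
For each $g=2k+1,\dots,4k$ the list contains the following *group* of items.

| label | $6g-1$ | $6g$ | $6g+2$ | $-12g+1$ | $-12g-2$ |
|---|---|---|---|---|---|
| correction | $-g^2$ | $-g^2$ | $-g^2$ | $2g^2$ | $2g^2$ |
| number of items | $m$ | $2m$ | $m$ | $m$ | $m$ |

We have $|\ell|\le50k$ and $|e|\le32k^2$. So all sizes lie in $(1/4,1/2)$, and sorting by size is sorting by label. Three items fill a bin exactly when their labels have a positive sum, or their labels have sum zero and their corrections have a nonnegative sum. Call a bin *tight* in the second case.

We determine the tight bins. Three labels with sum zero must include exactly one negative label, since any two negative labels outweigh any positive one. Let the positive labels come from groups $g,g'$ and the negative one from group $g''$. The sum of the labels is $6(g+g'-2g'')+r$, where $r$ is a sum of two numbers from $\{-1,0,2\}$ and one from $\{1,-2\}$. As $|r|<6$, we get $r=0$ and $g+g'=2g''$. The corrections then have sum $-(g-g')^2/2$, which forces $g=g'=g''$. So the tight bins are exactly those with the labels
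$$\{6g-1,\ 6g,\ -12g+1\}\quad\text{or}\quad\{6g,\ 6g+2,\ -12g-2\}. \tag{10}$$
The whole list can be divided into tight bins, each of level exactly 1. Hence $OPT=4km$.

Now consider a $k$-sublist packing. There are $2k$ groups and at most $k-1$ cuts. So for at least $k$ groups, the items with positive labels all lie in one sublist. Fix such a group $g$, and consider its first tight bin, if there is one. By (10) this bin contains an item of label $6g$. Before that item could be taken, all $m$ items of label $6g-1$ or all $m$ items of label $6g+2$ had to be taken. At most one of these $m$ items is in the bin under consideration. The others are in earlier bins, and those bins are not tight. Thus at least $m-1$ items of the group lie outside tight bins. This is also true if the group has no tight bin. In total, at least $k(m-1)$ items lie outside tight bins.

Give an item of label $\ell$ the value $1/3+\ell/(1200k)$, which is at least $7/24$. A tight bin has value 1, so the whole list has value $OPT$. Any other filled bin with three items has value at least $1+1/(1200k)$. A bin with $j\ge4$ items has value at least $7j/24\ge1+j/24$. Hence, after one unit is subtracted for each filled bin, a value of at least $1/(3600k)$ remains for every item outside the tight bins. The packing therefore fills at most $OPT-(m-1)/3600$ bins. Dividing by $4km$ and letting $m\to\infty$ proves the upper bound. □

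Sublist Fit cuts the list at prescribed *ranks*. The $3/4$ heuristic of [2] cuts it at the prescribed *sizes* $C/2$ and $C/3$, and one might hope to approach ratio 1 by using finer size classes. This is impossible.

**Theorem 12** *Suppose that an algorithm $A$ always produces a sublist packing, and that its sublists are the classes defined by a fixed finite set of thresholds for $s(a)/C$. Then $R_A\le71/72$, however many thresholds there are.*

**Proof.** Take the single group $g=3$ from the construction above with $k=1$. Then $OPT=2m$. The items with the positive labels $17,18,20$ have sizes in $(1/3,\,1/3+20\delta)$. Choose $\delta$ so small that this interval contains no threshold. These items then lie in one sublist.

Before the first item of label 18 is taken, label 20 or label 17 must be exhausted. So either (i) at most one bin contains both labels 18 and 20, or (ii) at most one bin contains both labels 17 and 18. Assign values to the items as follows.

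| label | $17$ | $18$ | $20$ | $-35$ | $-38$ | value of the list |
|---|---|---|---|---|---|---|
| case (i) | 24 | 24 | 27 | 24 | 18 | $141m$ |
| case (ii) | 24 | 26 | 28 | 20 | 18 | $142m$ |

Any four items have value at least 72, and so do any three items with positive labels. A remaining filled triple consists either of label $-35$ with a positive pair other than $(17,17)$, or of label $-38$ with $(18,20)$ or $(20,20)$. All of these have value at least 72, except $\{18,20,-38\}$ in case (i) and $\{17,18,-35\}$ in case (ii). In either case the exception occurs at most once. Hence $A(L)\le142m/72+1$, and the result follows as $m\to\infty$. □

## 5 Open questions

For unrestricted sizes, Theorem 11 leaves a factor of order $\log k$ between the two bounds on $1-R_k$. Is $1-R_k$ of order $1/k$? It would also be interesting to find a local search as simple as Slide whose local optima are near-optimal with an additive term independent of $C$.
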